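# A Short Proof of Direction Identification and of the Error Bound for Loaded-RIFLE in High-Dimensional Sparse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sauvenier and Van Bellegem [2023] identify the direction of a sparse regression vector with a generalized eigenspace and estimate it by an algorithm called Loaded-RIFLE. Their main theorem is a nonasymptotic bound on the error of this algorithm, from which they deduce its minimax rate. We give a short, self-contained proof of that bound. After rescaling, each update is a least squares gradient step orthogonal to the current iterate, and Pythagoras' theorem turns the contraction of this step into a contraction of the angle. No eigenvector expansion or matrix perturbation theory is needed. The argument gives a sharper bound under fewer assumptions. We also obtain the identification theorem from the Cauchy–Schwarz inequality.

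**Keywords:** Sparse regression, generalized eigenvalue problem, truncated Rayleigh flow, hard thresholding, nonasymptotic bound.

**JEL Codes:** C13, C55

## 1 Introduction

Two optimization problems determine the direction of the parameter $\beta$ of a linear regression. One is least squares. The other is the maximization of a generalized Rayleigh quotient, whose sparse sample version is

$$
\max_{\|\phi\|_0\le k}\ \frac{\phi^\top X^\top YY^\top X\phi}{n\,\phi^\top X^\top X\phi}. \tag{1.1}
$$

Sauvenier and Van Bellegem [2023], hereafter SVB, pass from the first problem to the second. They approximate (1.1) by Loaded-RIFLE, a variant of the RIFLE algorithm of Tan, Wang, Liu, and Zhang [2018]. Their Theorem 1 justifies this passage. Their Theorem 2, which we take as the main result, bounds the error of the algorithm. We reprove both.

The existing proof of the bound imports three lemmas from Tan et al. [2018]. The first uses a generalized eigendecomposition to show progress toward the leading eigenvector of the sample problem restricted to a set of coordinates. The second, due to Yuan and Zhang [2013], controls truncation. The third compares the restricted eigenvector with the target through the perturbation theory of Stewart [1979]. The restricted eigenvector changes with the support, so the induction must also follow a moving target. Liu, Li, and Chen [2024] analyze a projected variant of RIFLE with a fixed target. They still use a generalized eigendecomposition, and their conditions on the step size and the spectrum differ from those of SVB.

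Our proof goes back to least squares. The matrix in the numerator of (1.1) has rank one, so a rescaled update is an ordinary gradient step. Without noise and truncation, this link is known from work on batch normalization. Kohler et al. [2019] study gradient methods for the same quotient, and Cai, Li, and Shen [2019] give the noiseless counterpart of our identity (A.3). These works measure error in the norm induced by the covariance matrix. Converting to the Euclidean norm costs the square root of the condition number, a factor that the bound of SVB does not allow.

We add two observations. First, the update is orthogonal to the iterate, so the contraction passes to the Euclidean angle without loss. Second, the algorithm depends on $X^\top Y$ only through its span, and this span contains a vector whose sampling error is bounded directly by the hypotheses. Table 1 compares the two proofs.

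| Task | SVB, through Tan et al. [2018] | This paper |
|---|---|---|
| Target of a step | Restricted sample eigenvector | True direction |
| Progress of a step | Generalized eigendecomposition | Gradient step and Pythagoras |
| Sampling error | Perturbation theory of matrix pairs | Triangle inequality |
| Truncation | Imported lemma | Three-line argument |

*Table 1*

Section 2 sets up the model and Section 3 treats identification. Section 4 describes the algorithm and states the bound, together with the one proposition behind it. Section 5 concludes. All proofs are in the Appendix.

## 2 Structural Model

The rows of $(Y,X)\in\mathbb R^n\times\mathbb R^{n\times p}$ are independent and identically distributed, with $\mathbb E(Y_1|X_1)=X_1^\top\beta$. The vector $\beta$ has support $S$ of cardinality $s\ge1$. Its direction is the line $\Phi=\mathbb R\beta$, and $\phi^\star=\beta/\|\beta\|$. Throughout, $\|\cdot\|$ is the Euclidean norm and $\|v\|_0$ counts the nonzero entries of $v$.

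The matrix $\Sigma=\mathbb E(X_1X_1^\top)$ is positive definite, with smallest eigenvalue $\ell$, largest eigenvalue $L$ and condition number $\kappa=L/\ell$. We put

$$
\Sigma_{XY}=\mathbb E(X_1Y_1),\qquad A=\Sigma_{XY}\Sigma_{XY}^\top,\qquad \lambda_1=\beta^\top\Sigma\beta .
$$

The sample quantities are $\hat\Sigma=X^\top X/n$, $b=X^\top Y/n$ and $\hat A=bb^\top$.

For an index set $F$, the vector $v_F$ agrees with $v$ on $F$ and vanishes elsewhere. For a symmetric matrix $Z$, let $\rho(Z,k)$ be the maximum of $|v^\top Zv|$ over unit vectors with $\|v\|_0\le k$. This is the largest spectral norm of a principal submatrix of order at most $k$. Hence

$$
\|(Zv)_F\|\le\rho(Z,k)\|v\|\qquad\text{if }\operatorname{supp}(v)\subset F\text{ and }|F|\le k. \tag{2.1}
$$

## 3 Identification of $\Phi$

**Theorem 1** (SVB, Theorem 1). *The maximum of $\phi^\top A\phi/\phi^\top\Sigma\phi$ over $\phi\ne0$ is $\lambda_1$, and it is attained exactly on $\Phi\setminus\{0\}$. Moreover, $\Phi=\operatorname{Ker}(A-\lambda_1\Sigma)$.*

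The proof is in Appendix A.1. In what follows we need only the consequence $A\phi^\star=\lambda_1\Sigma\phi^\star$.

## 4 Estimation under sparsity

### 4.1 The algorithm

Let $H_k(v)=v_K$, where $K$ indexes $k$ entries of $v$ of largest absolute value. Ties may be broken in any way. Given a step size $\eta>0$, a *RIFLE step at level $k$* sends $\phi$ to $\phi^+$, where

$$
g=\frac{\phi^\top\hat\Sigma\phi}{\phi^\top\hat A\phi}\,\hat A\phi-\hat\Sigma\phi,\qquad w=\phi+\eta g,\qquad \phi^+=\frac{H_k(w)}{\|H_k(w)\|}. \tag{4.1}
$$

SVB also normalize $w$ before truncating it, which does not change $\phi^+$. Rescaling $\phi$ changes at most the sign of $\phi^+$.

**Loaded-RIFLE** (SVB, Algorithm 2). The inputs are levels $\underline k<\overline k\le p$, a step size $\eta$, an integer $T\ge1$ and a unit vector.

1. Truncate the input to obtain $\phi_0$. We use only that $\|\phi_0\|_0\le\overline k$ and $\|\phi_0\|\le1$.
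2. For $k=\overline k,\dots,\underline k+1$, take $T$ steps at level $k$. If the union of two consecutive selected index sets has more than $\overline k$ elements, abandon this level and restore the vector with which it began.
3. Apply $H_{\underline k}$, then take $t$ steps at level $\underline k$. The output is $\phi_{t,\underline k}$.

### 4.2 The error bound and the rate of convergence

The bound involves the restricted sampling error and the restricted Crawford number,

$$
\varepsilon(k)=\sqrt{\rho(\hat A-A,k)^2+\rho(\hat\Sigma-\Sigma,k)^2},\qquad
\Delta(k)=\min_{\|v\|=1,\ \|v\|_0\le k}\sqrt{(v^\top Av)^2+(v^\top\Sigma v)^2}.
$$

**Theorem 2.** *Let $s<\underline k<\overline k$ and $k'=\overline k+s$. Write $\varepsilon=\varepsilon(k')$, $\Delta=\Delta(k')$ and $\Lambda=\lambda_1/(1+\lambda_1^2)$. Let $c\in(0,1)$ and $C_\diamond=(1+c)/(1-c)$. Suppose that $0<\eta L<1/(1+c)$ and*

$$
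\nu:=\Big(1+\sqrt{s/\underline k}\Big)\Big(1-\frac{(1+c)\,\eta\ell}{8C_\diamond\kappa}\Big)^{1/2}<1. \tag{4.2}
$$

*Put*

$$
\xi=\min\Big\{\frac1{8C_\diamond\kappa},\ \frac1{30(1+c)C_\diamond^3\,\eta L\kappa^3}\Big\}.
$$

*On the event where*

$$
\frac{\varepsilon}{\Delta}<\frac{\Lambda(1-\nu)\sqrt\xi}{4\sqrt{10}+\Lambda(1-\nu)\sqrt\xi}
\qquad\text{and}\qquad
|\phi_0^\top\phi^\star|\ge1-\xi, \tag{4.3}
$$

*every step of Loaded-RIFLE is well defined, and for all $t\ge1$,*

$$
\sqrt{1-|\phi_{t,\underline k}^\top\phi^\star|}
\ \le\ \max\Big\{\nu^{2t}\sqrt\xi,\ \frac{24\,\varepsilon}{\Lambda\ell}\Big\}
\ \le\ \nu^t\sqrt\xi+\frac{\sqrt{20}\,\varepsilon}{(1-\nu)^2\Lambda(\Delta-\varepsilon)}. \tag{4.4}
$$

The proof is in Appendix A.3. The last expression in (4.4) is the bound of SVB, with their constants. The middle expression is sharper, and its statistical term does not depend on the step size. The restriction $c<1$ is implicit in SVB, since it is needed for $\nu<1$. Their assumptions $t\ge T$ and $\rho(\hat\Sigma-\Sigma,k')\le c\ell$ are not needed here.

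SVB obtain the minimax rate by inserting in (4.4) a separate sub-Gaussian estimate, $\varepsilon=O_p(\sqrt{s\log(p/s)/n})$. That deduction is unchanged.

**Remark 1** (The initial condition). Condition (4.6) of SVB is printed as $|\phi_0^\top\phi^\star|\le1-\nu^2\xi$. Their discussion and their proof both use $\ge$, and that version implies the second condition in (4.3).

The printed sign must be a misprint. Take $\hat\Sigma=\Sigma=I$, $b=\beta=(1,0,\dots,0)$, $c=\eta=1/2$, $T=t=1$ and $\overline k=\underline k+1$, with $\underline k$ large enough for (4.2). A step maps the tangent $x$ of the angle to $\phi^\star$ to $x/(2+x^2)$. From $\phi_0=(1,1,0,\dots,0)/\sqrt2$, at most two steps are taken, so the final tangent is at least $3/19$. The left side of (4.4) then exceeds $0.1$, while the right side is below $0.05$.

Theorem 2 follows by iterating a statement about a single step. For $\phi\neq0$, let

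$$
d(\phi)=\min_{\alpha\in\mathbb R}\|\phi^\star-\alpha\phi\|
$$

be the sine of the angle between $\phi$ and $\Phi$. Let

$$
\delta=\rho(\hat A-A,\,2\overline k+s)/\lambda_1+\rho(\hat\Sigma-\Sigma,\,2\overline k+s),\qquad q=1-\eta\ell/4 .
$$

**Proposition 1.** *Suppose that $0<\eta L\le1$, $\delta\le\ell/50$, $s\le k\le\overline k$ and $6\delta/\ell\le R\le(3\kappa)^{-1/2}$. If $\|\phi\|_0\le\overline k$ and $d(\phi)\le R$, then the step (4.1) is well defined and*

$$
d(\phi^+)\le\big(1+\sqrt{s/k}\big)\,q\,R .
$$

The proof is in Appendix A.2. The proposition puts no condition on the overlap of consecutive supports. It therefore covers stage 3 of the algorithm, where no such condition is enforced, even when $2\underline k>\overline k$. It also shows that Theorem 2 holds with or without the restoring rule in stage 2.

## 5 Conclusion

In linear regression, a RIFLE step is a truncated least squares gradient step up to scale. Its orthogonality to the iterate is enough to recover, and sharpen, the error bound of SVB. The argument relies on $\hat A$ having rank one, so it does not replace the analysis of Tan et al. [2018] for general matrix pairs. The central limit theorem of SVB takes an error bound of this kind as a hypothesis and is not treated here.

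## A Appendix

### A.1 Proof of Theorem 1

Since $\Sigma_{XY}=\Sigma\beta$, the Cauchy–Schwarz inequality for the inner product defined by $\Sigma$ gives

$$
\phi^\top A\phi=(\phi^\top\Sigma\beta)^2\le\lambda_1\,\phi^\top\Sigma\phi,
$$

with equality exactly when $\phi\in\Phi$. Also, $(A-\lambda_1\Sigma)\phi=\Sigma\big((\beta^\top\Sigma\phi)\beta-\lambda_1\phi\big)$, which vanishes exactly when $\phi\in\Phi$. □

### A.2 Proof of Proposition 1

#### A.2.1 Lemma

The following is a simple variant of the thresholding bound of Shen and Li [2018, Theorem 1], and it uses their comparison of averages. Working on a union of supports is standard for hard thresholding [Blumensath and Davies, 2009].

**Lemma 1.** *If $k\ge s$ and $H_k(y)=y_K$, then $\|\phi^\star-y_K\|\le(1+\sqrt{s/k})\,\|(\phi^\star-y)_{K\cup S}\|$.*

*Proof.* We have $\phi^\star-y_K=(\phi^\star-y)_{K\cup S}+y_{S\setminus K}$. Let $j=|K\cap S|$. If $j=s$, the last term is zero. Otherwise, since no discarded entry exceeds a retained entry in absolute value,

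$$
\|y_{S\setminus K}\|^2\le\frac{s-j}{k-j}\,\|y_{K\setminus S}\|^2\le\frac sk\,\|(\phi^\star-y)_{K\setminus S}\|^2 .
$$

The triangle inequality concludes. □

#### A.2.2 Proof of Proposition 1

Rescale $\phi$ so that $\|\phi\|=1$ and $a:=\phi^\top\phi^\star\ge0$. Then $\phi^\star=a\phi+r$, where $r\perp\phi$, $\|r\|=d(\phi)\le R$ and $a^2=1-\|r\|^2\ge2/3$. Define

$$
z=\hat A\phi^\star/\lambda_1,\qquad e=z-\Sigma\phi^\star,\qquad f=(\hat\Sigma-\Sigma)\phi .
$$

The vector $z$ is a multiple of $b$, and $e=(\hat A-A)\phi^\star/\lambda_1$ by Theorem 1. By (2.1),

$$
\|e_F\|+\|f_F\|\le\delta\qquad\text{if }F\supset S\cup\operatorname{supp}(\phi)\text{ and }|F|\le2\overline k+s. \tag{A.1}
$$

*Step 1: the scale.* Let $\sigma=\phi^\top\Sigma\phi\ge\ell$. Then

$$
\phi^\top z=a\sigma+\phi^\top\Sigma r+\phi^\top e,\qquad \phi^\top\hat\Sigma\phi=\sigma+\phi^\top f .
$$

The Cauchy–Schwarz inequality for the positive semidefinite matrix $\Sigma-\ell I$ gives the Wielandt-type bound

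$$
(\phi^\top\Sigma r)^2=\big(\phi^\top(\Sigma-\ell I)r\big)^2\le(\sigma-\ell)\ell\cdot(\kappa-1)\|r\|^2\le\frac{\sigma^2}4\cdot\frac{a^2}3 ,
$$

where we used $(\kappa-1)\|r\|^2\le1/3-\|r\|^2\le a^2/3$. Thus $|\phi^\top\Sigma r|\le0.29\,a\sigma$. By (A.1), both $|\phi^\top e|$ and $|\phi^\top f|$ are at most $\delta\le0.02\,\sigma\le0.03\,a\sigma$. Therefore $\phi^\top z/(a\sigma)\in[0.68,1.32]$ and $\phi^\top\hat\Sigma\phi/\sigma\in[0.98,1.02]$. It follows that

$$
m:=\frac{\phi^\top z}{\phi^\top\hat\Sigma\phi}>0\qquad\text{and}\qquad \tau:=\frac{\eta a}{m}\in\Big[\frac\eta2,\frac{3\eta}2\Big]. \tag{A.2}
$$

*Step 2: the update is a gradient step.* Since $z$ is a multiple of $b$ and $\phi^\top z\ne0$, we have $\phi^\top b\ne0$ and

$$
\frac{\hat A\phi}{\phi^\top\hat A\phi}=\frac b{\phi^\top b}=\frac z{\phi^\top z}.
$$

Hence $g=z/m-\hat\Sigma\phi$ and $\phi^\top g=0$. In particular $w\ne0$, so the step is well defined.

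Put $h=\phi^\star-m\phi=r+(a-m)\phi$. Then $mg=\Sigma h+e-mf$, so

$$
h-\eta a\,g=(I-\tau\Sigma)h-\tau e+\eta a f. \tag{A.3}
$$

By (A.2) and $\eta L\le1$, the eigenvalues of $I-\tau\Sigma$ lie in $[-1/2,\,1-\eta\ell/2]$. Its spectral norm is thus at most $1-\eta\ell/2$.

Let $H_k(w)=w_K$, $F=S\cup\operatorname{supp}(\phi)\cup K$ and $D=\sqrt{R^2+(a-m)^2}$. We have $\|h\|\le D$ and $\delta\le\ell D/6$. By (A.1)–(A.3),

$$
\|(h-\eta a\,g)_F\|\le\Big(1-\frac{\eta\ell}2\Big)D+\frac{3\eta}2\,\delta\le qD .
$$

*Step 3: Pythagoras.* Since $\phi^\star-aw=r-\eta a\,g$ and $\phi$ is supported in $F$,

$$
(h-\eta a\,g)_F=(\phi^\star-aw)_F+(a-m)\phi .
$$

The two terms on the right are orthogonal, because $r\perp\phi$ and $g\perp\phi$. Hence

$$
\|(\phi^\star-aw)_F\|^2\le q^2D^2-(a-m)^2\le q^2R^2 .
$$

Finally, $aw_K$ is a multiple of $\phi^+$. Lemma 1 with $y=aw$ gives

$$
d(\phi^+)\le\|\phi^\star-aw_K\|\le\big(1+\sqrt{s/k}\big)\,qR. \qquad\square
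$$

### A.3 Proof of Theorem 2

#### A.3.1 Lemma

The hypotheses concern sparsity $k'$, whereas $\delta$ concerns sparsity $2\overline k+s\le2k'-1$. We connect them by the block splitting commonly used for restricted isometry constants (*e.g.* Needell and Tropp [2009]).

**Lemma 2.** *For symmetric $Z$, $\rho(Z,2k-1)\le4\rho(Z,k)$.*

*Proof.* Let $v$ be a unit vector with $\|v\|_0\le2k-1$. Split it into four disjointly supported pieces $v_1,\dots,v_4$, one with at most $\lceil k/2\rceil$ nonzero entries and the others with at most $\lfloor k/2\rfloor$. Any two pieces occupy at most $k$ coordinates. By (2.1),

$$
|v^\top Zv|\le\rho(Z,k)\Big(\sum_i\|v_i\|\Big)^2\le4\rho(Z,k). \qquad\square
$$

#### A.3.2 Proof of Theorem 2

*The constants.* Put

$$
\gamma=1+\sqrt{s/\underline k},\qquad R_0=\sqrt{\xi(2-\xi)},\qquad R_*=\frac{24\,\varepsilon}{\Lambda\ell}.
$$

Condition (4.2) reads $\nu^2=\gamma^2\big(1-(1-c)\eta\ell/(8\kappa)\big)<1$. Since $\eta\ell<1\le\kappa$, it yields

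$$
\gamma^2q\le\nu^2<1,\qquad \gamma^2<\frac87,\qquad 1-\nu\le1-\nu^2\le\frac1{8\kappa}. \tag{A.4}
$$

Some unit vector with at most two nonzero entries is orthogonal to $\Sigma_{XY}$, so $\Delta\le L=\kappa\ell$. With (A.4) and (4.3), this gives

$$
R_*\le\frac{3\,\varepsilon}{(1-\nu)\Lambda\Delta}<\frac{\sqrt\xi}4 . \tag{A.5}
$$

As $\varepsilon<\Delta$ by (4.3), the first inequality in (A.5) proves the second inequality in (4.4).

By Lemma 2 and the Cauchy–Schwarz inequality, $\delta\le4\varepsilon\sqrt{1+\lambda_1^2}/\lambda_1\le4\varepsilon/\Lambda$. Using (A.4), (A.5) and $\xi\le1/(8\kappa)$, we get

$$
\frac{6\delta}\ell\le R_*<R_0,\qquad \frac\delta\ell<\frac{\sqrt\xi}{24}<\frac1{50},\qquad \kappa(\gamma R_0)^2\le\frac27<\frac13 .
$$

So Proposition 1 applies to every $R\in[R_*,\gamma R_0]$. For such $R$, any step of the algorithm that starts with $d\le R$ is well defined and ends with $d\le\gamma qR\le R$.

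*The iteration.* By (4.3) and $\|\phi_0\|\le1$, we have $d(\phi_0)\le R_0$. Stage 2 only takes steps or restores an earlier vector, so it keeps $d\le R_0$. Apply Lemma 1 to the multiple of the resulting vector that is closest to $\phi^\star$. It shows that $d\le\gamma R_0$ after the truncation that opens stage 3. Induction on $t$ and (A.4) now give, for $t\ge1$,

$$
d(\phi_{t,\underline k})\le\max\{(\gamma q)^t\gamma R_0,\ R_*\}\le\max\{\nu^{2t}R_0,\ R_*\}.
$$

Write $d=d(\phi_{t,\underline k})$ and $a=|\phi_{t,\underline k}^\top\phi^\star|$, so that $1-a=d^2/(1+a)$. If $d\le R_*$, then $1-a\le R_*^2$. Otherwise $d\le\nu^{2t}R_0\le R_0$, so $a\ge1-\xi$ and

$$
1-a\le\frac{\nu^{4t}R_0^2}{2-\xi}=\nu^{4t}\xi .
$$

This proves the first inequality in (4.4). □
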